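# A short proof of quadratic convergence of the projected Newton method for maximum eigenvalue constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a linear function subject to a nonconvex maximum eigenvalue constraint. Noll and Apkarian showed that SQP steps, alternating with projections onto a manifold of fixed eigenvalue multiplicity, converge locally quadratically. We give a short self-contained proof. As in their argument, the multiplicity is known, the steps are full and exact, and linear independence and second-order sufficiency hold at a local minimum. The rate is superlinear for $\mathcal C^2$ data and quadratic if the second derivatives are Lipschitz. The main observation is that these hypotheses force the scalar multiplier of an active eigenvalue constraint to be positive, so that each step amounts to solving one nonsingular linear system.

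**Key words.** Eigenvalue optimization, projected Newton method, sequential quadratic programming (SQP), strict complementarity, quadratic convergence.

## 1. Introduction

This paper is concerned with the eigenvalue program

$$\begin{array}{ll}\text{minimize}& c^\top x,\quad x\in\mathbb R^n\\ \text{subject to}& f(x)=\lambda_1(\mathcal F(x))\le 0,\end{array}\tag{1}$$

where $\mathcal F:\mathbb R^n\to\mathbb S^m$ is of class $\mathcal C^2$ and $\lambda_1$ denotes the largest eigenvalue. Once the multiplicity of $\lambda_1$ at a solution is known, (1) can be replaced by a smooth program. Theorem 1 of Noll and Apkarian [7] states that a projected SQP method for this program converges locally quadratically under linear independence and second-order sufficiency. Strict complementarity is not assumed.

Newton methods based on a fixed multiplicity go back to Overton [10]; see also Overton and Womersley [11] and Shapiro and Fan [14]. Oustry [9] combines them with a projection step. For unconstrained composite programs, Bareilles, Iutzeler and Malick [2] show how the multiplicity can be identified locally.

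The proof in [7] treats the optimality system as a variational inequality. It passes from Robinson's strong regularity [13] to the semistability and hemistability of Bonnans [3], and then modifies Bonnans's convergence proof. A recent analysis of SQP by Nurkanović [8, Thm. 3.1] dispenses with variational inequalities, but invokes the Lipschitz stability theorem for parametric nonlinear programs. In both cases a perturbation theorem deals with the possibility of an active constraint with zero multiplier.

Our contribution is to show that this possibility never arises in the theorem of [7]. Its hypotheses include local minimality for the *nonsmooth* program (1), and a few lines turn this into positivity of the multiplier (Lemma 1). What remains is the classical Newton estimate for equality constraints, as used for SQP under strict complementarity in [12, 4]. We prove that estimate in full, so no convergence or stability theorem is quoted. We also show that the tangent program has exactly one local minimizer, which makes a rule for choosing among its solutions unnecessary. The projection is handled by the same triangle inequality as in [7].

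One point about the statement needs attention. The argument in [7] concerns the full, exact Newton step for the optimality system, and so does ours. The printed formulas [7, (17), (18)] differ from that step in three places, and the Lipschitz condition on $\mathcal F''$ is left implicit. We use the exact formulas and state the Lipschitz condition. Examples show that the theorem would be false without any one of these four corrections.

Sections 2 and 3 fix the notation and the algorithm. The proof occupies Sections 4 to 6. The examples, which play no part in the proof, are in Section 7.

## 2. Notation

The space $\mathbb S^m$ of symmetric matrices carries the scalar product $X\bullet Y=\operatorname{tr}(XY)$. Product spaces carry the product Euclidean structure $\langle\cdot,\cdot\rangle$, and a star denotes the adjoint.

Let $\bar x$ be a local minimum of (1), let $\bar X=\mathcal F(\bar x)$, and let $r$ be the multiplicity of $\lambda_1(\bar X)$. Put

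$$\mathcal M=\{X\in\mathbb S^m:\lambda_1(X)\text{ has multiplicity }r\},\qquad \hat\lambda(X)=\frac1r\sum_{i=1}^r\lambda_i(X).$$

Two standard facts are needed to set up the method. The function $\hat\lambda$ is $\mathcal C^\infty$ near $\bar X$ [6], and $\mathcal M$ is a $\mathcal C^\infty$ submanifold [1, 14]. We fix a $\mathcal C^3$ map $h$ with values in $\mathbb R^p$ such that $\mathcal M=\{h=0\}$ near $\bar X$. Clearly $\hat\lambda=\lambda_1$ on $\mathcal M$.

For $Y$ near $\bar X$, let $P(Y)$ be a point of $\mathcal M$ nearest to $Y$. Such a point exists because $\mathcal M$ is locally closed.

## 3. The lifted program

Following [7], we introduce the variable $u=(x,X)$ and write

$$\tilde c=(c,0),\qquad g(u)=\hat\lambda(X),\qquad e(u)=\big(h(X),\,\mathcal F(x)-X\big).$$

The smooth version of (1) is

$$\text{minimize }\ \langle\tilde c,u\rangle\quad\text{subject to }\ g(u)\le0,\ \ e(u)=0.\tag{2}$$

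Its multipliers are $\tau$ and $y=(\sigma,\Sigma)$. For $z=(u,\tau,y)$, let $H(z)$ be the Hessian with respect to $u$ of the Lagrangian $\langle\tilde c,u\rangle+\tau g(u)+\langle y,e(u)\rangle$.

Put $\bar u=(\bar x,\bar X)$. We collect the active constraints and their multipliers as follows:

- in the *active case* $g(\bar u)=0$, let $G=(g,e)$ and $\mu=(\tau,y)$;
- in the *inactive case* $g(\bar u)<0$, let $G=e$ and $\mu=y$.

The hypotheses of [7, Thm. 1] are the following.

**(H1)** The point $\bar x$ is a local minimum of (1), and $\bar z=(\bar u,\bar\tau,\bar y)$ is a KKT point of (2):
$$\tilde c+\bar\tau g'(\bar u)+e'(\bar u)^*\bar y=0,\qquad \bar\tau\ge0,\qquad \bar\tau g(\bar u)=0.\tag{3}$$

**(H2)** The active gradients are linearly independent, that is, $G'(\bar u)$ is onto.

**(H3)** We have $\langle v,H(\bar z)v\rangle>0$ for every nonzero $v$ in the critical cone
$$\mathcal C=\{v:\ \langle\tilde c,v\rangle=0,\ \ e'(\bar u)v=0,\ \text{ and }g'(\bar u)v\le0\text{ in the active case}\}.$$

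The tangent program at $z$ is

$$\begin{array}{ll}\text{minimize}& q(d)=\langle\tilde c,d\rangle+\frac12\langle d,H(z)d\rangle\\ \text{subject to}& g(u)+g'(u)d\le0,\quad e(u)+e'(u)d=0.\end{array}\tag{4}$$

It need not be convex, and solving it means finding a local minimizer. The method is shown in Figure 1.

> **Projected Newton method for (1)**
>
> 1. Given $z=(u,\tau,y)$, solve (4). Let $d$ be the solution and $\tau^N,y^N$ its multipliers. Put $u^N=(x^N,X^N)=u+d$.
> 2. Take $Y=X^N$ or $Y=\mathcal F(x^N)$, and compute $P(Y)\in\mathcal M$.
> 3. Replace $z$ by $z^+=(x^N,P(Y),\tau^N,y^N)$ and return to step 1.

**Fig. 1.**

The choice $Y=X^N$ is the one in the proof of [7, Thm. 1], and $Y=\mathcal F(x^N)$ is the one in [7, Fig. 5]. We treat both.

## 4. The multiplier is positive

The idea is to move inside $\mathcal M$ until the constraint has some slack, and then to spend the slack on a step in the direction $-c$. This second step may leave the manifold, which (1) allows.

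**Lemma 1.** *Assume (H1)–(H3). In the active case $\bar\tau>0$. In both cases $\mathcal C=\ker G'(\bar u)$.*

*Proof.* Consider the active case. By (H2) and the implicit function theorem there is a $\mathcal C^1$ curve $u(t)=(x(t),X(t))$ with

$$u(0)=\bar u,\qquad g(u(t))=-t,\qquad e(u(t))=0.$$

Its velocity $v=u'(0)$ satisfies $g'(\bar u)v=-1$ and $e'(\bar u)v=0$. Hence $\langle\tilde c,v\rangle=\bar\tau$ by (3).

Since $\mathcal F(x(t))=X(t)\in\mathcal M$, we have $f(x(t))=-t$. As $f$ is Lipschitz near $\bar x$, there is $\epsilon>0$ such that $f(x(t)-\epsilon tc)\le0$ for all small $t>0$. Local minimality of $\bar x$ gives $c^\top(x(t)-\bar x)\ge\epsilon t\|c\|^2$. Dividing by $t$ and letting $t\downarrow0$, we obtain

$$\bar\tau\ge\epsilon\|c\|^2 .$$

Suppose $\bar\tau=0$. Then $c=0$, so $\bar y=0$ by (3) and (H2), and therefore $H(\bar z)=0$. But $v$ is now a nonzero element of $\mathcal C$, which contradicts (H3). Hence $\bar\tau>0$.

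Finally, (3) gives $\langle\tilde c,w\rangle=-\bar\tau g'(\bar u)w$ for all $w\in\ker e'(\bar u)$. Since $\bar\tau>0$ in the active case and $\bar\tau=0$ in the inactive case, $\mathcal C=\ker G'(\bar u)$. ∎

**Remark.** The inequality $\bar\tau\ge\epsilon\|c\|^2$ is a counterpart of the familiar fact that a positive semidefinite multiplier with zero trace vanishes. Its proof is in the spirit of Clarke's exact penalization [5]. It concerns the scalar multiplier only. No rank condition on $\bar\Sigma$ is assumed or asserted.

## 5. The tangent step

Lemma 1 suggests that we solve (4) by imposing the active constraints as equations and ignoring an inactive inequality. This leads to the linear system

$$K(z)\begin{pmatrix}d\\ \mu^N\end{pmatrix}=-\begin{pmatrix}\tilde c\\ G(u)\end{pmatrix},\qquad K(z)=\begin{pmatrix}H(z)&G'(u)^*\\ G'(u)&0\end{pmatrix}.\tag{5}$$

In the inactive case we put $\tau^N=0$. Let $z^N=(u+d,\tau^N,y^N)$, and for small $\rho$ define

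$$\omega(\rho)=\max\{\|K(z)-K(\bar z)\|:\|z-\bar z\|\le\rho\}.$$

Then $\omega(\rho)\to0$ as $\rho\to0$. If $\mathcal F''$ is Lipschitz near $\bar x$, then $\omega(\rho)=O(\rho)$.

**Lemma 2.** *Assume (H1)–(H3). There is $\beta>0$ such that, for all $z$ near $\bar z$, system (5) has a unique solution and*
$$\|z^N-\bar z\|\le2\beta\,\omega(\|z-\bar z\|)\,\|z-\bar z\|.\tag{6}$$

*Proof.* Suppose $K(\bar z)(v,\nu)=0$. The second row gives $v\in\ker G'(\bar u)=\mathcal C$. Multiplying the first row by $v$ then gives $\langle v,H(\bar z)v\rangle=0$. So $v=0$ by (H3), and $\nu=0$ by (H2). Thus $K(\bar z)$ is invertible, and $\|K(z)^{-1}\|\le\beta$ near $\bar z$ for some $\beta$.

The map $\Phi(u)=(\tilde c+G'(u)^*\bar\mu,\,G(u))$ vanishes at $\bar u$, and its derivative is the first block column of $K(u,\bar\tau,\bar y)$. With $z_t=(\bar u+t(u-\bar u),\bar\tau,\bar y)$, system (5) yields

$$K(z)\begin{pmatrix}u^N-\bar u\\ \mu^N-\bar\mu\end{pmatrix}=K(z)\begin{pmatrix}u-\bar u\\0\end{pmatrix}-\Phi(u)=\int_0^1\big(K(z)-K(z_t)\big)\begin{pmatrix}u-\bar u\\0\end{pmatrix}dt.$$

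Since $\|z_t-\bar z\|\le\|z-\bar z\|$, we have $\|K(z)-K(z_t)\|\le2\omega(\|z-\bar z\|)$, and (6) follows. ∎

It remains to check that (5) does solve the tangent program.

**Lemma 3.** *Assume (H1)–(H3). For $z$ near $\bar z$, the vector $d$ in (5) is the only local minimizer of (4), and $\tau^N,y^N$ are its unique multipliers.*

*Proof.* By (6), $z^N\to\bar z$ and $d\to0$ as $z\to\bar z$. So for $z$ near $\bar z$:

- in the active case, $g(u)+g'(u)d=0$ and, by Lemma 1, $\tau^N>0$;
- in the inactive case, $g(u)+g'(u)d<0$ and $\tau^N=0$.

Hence $(d,\tau^N,y^N)$ is a KKT point of (4). The multipliers are unique because $G'(u)$ is onto.

Moreover, $H(z)$ is positive definite on $\ker G'(u)$ for $z$ near $\bar z$. Otherwise a limit of unit vectors violating this would contradict (H3) and Lemma 1.

Let $S$ be the compact set of unit vectors $v$ with $e'(u)v=0$ and, in the active case, $g'(u)v\le0$. Every feasible point of (4) other than $d$ has the form $d+tv$ with $t>0$ and $v\in S$. By (5),

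$$q(d+tv)-q(d)=\alpha t+\gamma t^2,\qquad \alpha=-\tau^Ng'(u)v\ge0,\qquad \gamma=\tfrac12\langle v,H(z)v\rangle.\tag{7}$$

If $\alpha=0$, then $v\in\ker G'(u)$, and so $\gamma>0$. Thus $\alpha$ is bounded away from zero on the compact set $\{v\in S:\gamma\le0\}$. As $\gamma$ is bounded, (7) is positive for small $t>0$, uniformly in $v\in S$. So $d$ is a local minimizer.

No feasible point $d+tv$ with $t>0$ is a local minimizer. If $\gamma\ge0$, then (7) is strictly increasing along the feasible segment from $d$ to that point. If $\gamma<0$, then $\alpha>0$, so we are in the active case. The whole ray is then feasible, and (7) is strictly concave on it. ∎

## 6. Convergence of the projected Newton method

We can now prove the theorem of [7].

**Theorem 1.** *Let $\mathcal F$ be of class $\mathcal C^2$, let $r$ be the multiplicity of $\lambda_1(\bar X)$, and assume (H1)–(H3). For every $z_0$ sufficiently close to $\bar z$, the method in Figure 1 is well defined, and its iterates $z_k=(x_k,X_k,\tau_k,\sigma_k,\Sigma_k)$ satisfy $X_k\in\mathcal M$ for $k\ge1$ and converge Q-superlinearly to $\bar z$. If $\mathcal F''$ is Lipschitz near $\bar x$, there is a constant $C$ such that*
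$$\|z_{k+1}-\bar z\|\le C\|z_k-\bar z\|^2\qquad\text{for all }k\ge0.$$

*Proof.* For $z$ near $\bar z$, step 1 produces the point $z^N$ of Lemma 2, by Lemma 3. Let $\ell\ge1$ be a Lipschitz constant of $\mathcal F$ near $\bar x$. Either choice in step 2 gives $\|Y-\bar X\|\le\ell\|z^N-\bar z\|$. Since $\bar X\in\mathcal M$,

$$\|P(Y)-\bar X\|\le\|P(Y)-Y\|+\|Y-\bar X\|\le2\|Y-\bar X\|.$$

With $\kappa=1+2\ell$ and (6), we obtain

$$\|z^+-\bar z\|\le\kappa\|z^N-\bar z\|\le2\kappa\beta\,\omega(\|z-\bar z\|)\,\|z-\bar z\|.\tag{8}$$

Choose $\rho>0$ so small that all of this holds for $\|z-\bar z\|\le\rho$ and that $2\kappa\beta\,\omega(\rho)\le\frac12$. Iterates starting in this ball stay in it, and the error is at least halved at each step. Then (8) gives the superlinear rate, and it gives the quadratic rate when $\omega(\rho)=O(\rho)$. ∎

**Remark.** Steps 2 and 3 enter the convergence proof only through the first inequality in (8). The rates therefore persist if $z^+$ is the image of $z^N$ under any locally Lipschitz map fixing $\bar z$, or under a composition of such maps with the projection. For instance, one may form the next tangent program at $X^+=\mathcal F(x^N)$, or recompute the matrix multiplier as $\Sigma^+=\tau^N\hat\lambda'(X^+)+h'(X^+)^*\sigma^N$.

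## 7. The explicit tangent program

To compare with [7], write $d=(\delta x,\delta X)$ and put

$$\delta X=\mathcal F(x)-X+\mathcal F'(x)\delta x,\qquad W=\tau\hat\lambda''(X)+\sum_{i=1}^p\sigma_ih_i''(X).$$

Then (4) becomes the following program in $\delta x$:

$$\begin{array}{ll}\text{minimize}& c^\top\delta x+\frac12\Sigma\bullet\mathcal F''(x)[\delta x,\delta x]+\frac12\delta X\bullet W\delta X\\ \text{subject to}& \hat\lambda(X)+\hat\lambda'(X)\bullet\delta X\le0,\quad h(X)+h'(X)\delta X=0.\end{array}\tag{9}$$

The new matrix multiplier is

$$\Sigma^N=\tau^N\hat\lambda'(X)+h'(X)^*\sigma^N+W\delta X.\tag{10}$$

As printed, [7, (17)] lacks the residual $\mathcal F(x)-X$ and the term $\tau\hat\lambda''(X)$, while [7, (18)] evaluates the right side of (10) at the new iterate. We show that each of these changes invalidates the theorem, and that $\mathcal C^2$ smoothness alone does not give the quadratic rate.

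**Example 1** (the residual). Let

$$c=(-1,0,0),\qquad \mathcal F(x)=\begin{pmatrix}x_1+x_2&x_3\\x_3&x_1-x_2\end{pmatrix},\qquad h(X)=(X_{11}-X_{22},X_{12}).$$

Hypotheses (H1)–(H3) hold at $\bar x=0$, with $r=2$ and $\mathcal C=\{0\}$. At a projected point we have $h(X)=0$. Without the residual, the equality constraint in (9) reads $\delta x_2=\delta x_3=0$, so the errors in $x_2$ and $x_3$ never change.

The other examples use $x=(s,w)$, $c=(0,1)$ and

$$\mathcal F(s,w)=\begin{pmatrix}b(s)-w&a(s)\\a(s)&-1-w\end{pmatrix}.$$

In each of them $f(s,w)=\psi(s)-w$ with $\psi(s)=s^2+o(s^2)$, and (H1)–(H3) hold at $\bar x=0$ with $r=1$ and $\bar\tau=1$. There is no constraint $h$, and $P$ is the identity near $\bar X$. We take $X=\mathcal F(x)$ and $\tau=1$. Since $\lambda_1(X+tI)=\lambda_1(X)+t$, program (9) gives $\tau^N=1$, $w^+=O(s^2)$ and

$$s^+=s-\psi'(s)/B,\qquad B=\partial_s\mathcal F\bullet\lambda_1''(X)\,\partial_s\mathcal F+\Sigma\bullet\partial_s^2\mathcal F .$$

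**Example 2** (the curvature term). Take $a(s)=s$ and $b=0$. Without $\tau\hat\lambda''(X)$, program (9) minimizes $\delta w$ subject to $f(x)+\psi'(s)\delta s\le\delta w$. For small $s\ne0$ this linear program is unbounded and has no KKT point.

**Example 3** (the multiplier update). Take $a(s)=s+s^2$ and $b=0$, and let $\theta_k$ be the off-diagonal entry of $\Sigma_k$. Then $B=2+4\theta_k+O(|s_k|)$. With the update [7, (18)] we obtain

$$s_{k+1}=s_k\big(2\theta_k+O(\theta_k^2+|s_k|)\big),\qquad \theta_{k+1}=-s_k+O(|s_{k+1}|+s_k^2).$$

For small $\eta>0$, the conditions $0<|s_k|\le\eta|\theta_k|$ and $|\theta_k|\le\eta/6$ pass from $k$ to $k+1$ and imply $|\theta_{k+1}|\le2\eta|\theta_k|$. From such a start, $s_{k+1}\sim-2s_ks_{k-1}$, and $\|z_k-\bar z\|$ is of the exact order of $|s_{k-1}|$. Since $|s_k|/s_{k-1}^2\to\infty$, convergence is not quadratic.

**Example 4** (the Lipschitz condition). Take $a=0$, $b(s)=s^2+|s|^{5/2}$ and $\Sigma_0=\operatorname{diag}(1,0)$. Then $\mathcal F$ is $\mathcal C^2$, the multipliers stay constant, and $B=b''(s)$. For small $s_0>0$ the exact method gives $s_{k+1}\sim\frac58s_k^{3/2}$ and $\|z_k-\bar z\|\sim s_k$. The order of convergence is $3/2$.
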